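\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Order-Optimal Body-Fixed Sampling for\\ Extent-Compatible Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampled extent-compatible control barrier function controller keeps a body safe by evaluating the safe function at $N$ boundary points. In $\R^n$ it gives up a clearance of order $N^{-1/(n-1)}$. We determine how far this can be improved for a velocity-controlled rigid body with $C^2$ boundary and body-fixed samples. The safe function is static, grows at least linearly near the unsafe set, and is known only through the samples and a bound on its derivatives of order $s$. For filters that use only the current state, input and readings, the optimal clearance has order $N^{-s/(n-1)}$, so the existing rate ($s=1$) is optimal among them. For filters that use history, the optimal order is $N^{-s/(n-3/2)}$ on routes along which the body keeps moving with bounded acceleration. It is attained by thinning a uniform sample set to a wireframe. We also find the sharp dependence on the acceleration bound. Finally, for a sufficiently large derivative bound, we construct straight tunnels with clearance of order $N^{-s/(n-3/2)}$ that no safe translating controller can traverse.
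\end{abstract}

\section{Introduction}
\label{sec:intro}
A robot is safe when its whole body remains in a prescribed safe set. Control barrier functions (CBFs) enforce such requirements by filtering a nominal input through a quadratic program (QP) \cite{ames}. Srinivasan, Abate, Nilsson and Coogan \cite{source} introduced extent-compatible CBFs (Ec-CBFs) to account for the volume of the robot. Their sampled controller imposes one constraint at each point of a $\tau$-net of the boundary, with a margin proportional to $\tau$. It uses the safe function $h$ only through its values at the samples and a bound on its gradient.

They point out a trade-off between the number $N$ of samples and conservatism. A $\tau$-net has order $\tau^{1-n}$ points, so the lost clearance has order $N^{-1/(n-1)}$. The recent full-body filter of Wilkinson et al.\ \cite{wilkinson} has the same trade-off, since it buffers obstacles by the covering radius of the samples. Finite reductions of general Lipschitz families of CBF constraints are given in \cite{cohen}. For smooth semi-infinite programs, suitable grids give errors quadratic in the mesh size \cite{still}, which corresponds to $N^{-2/(n-1)}$. We know of no lower bound that applies to all sampled safety filters.

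In this paper, we find the optimal trade-off for a rigid body with $C^2$ boundary and samples fixed to the body. The environment is static, $h$ has bounded derivatives of order $s$ and grows linearly near the unsafe set, and the body starts away from that set. A filter must be safe for every nominal input. Its conservatism is the clearance above which it never interferes with a \emph{regular} route, meaning one with speed bounded above and below and acceleration at most $\kappa$. The least possible conservatism has order
\begin{equation}\label{eq:rate}
\min\Big\{(\kappa/N^2)^{s/(2n-3)},\ N^{-s/(n-1)}\Big\},
\end{equation}
uniformly in $\kappa\ge1$. Memoryless filters achieve the second term and no better. For $s=1$ and fixed $\kappa$, the rate of \cite{source} thus improves from $N^{-1}$ to $N^{-2}$ in the plane and from $N^{-1/2}$ to $N^{-2/3}$ in space, and it cannot improve further in this model.

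The gain comes from motion. A point that grazes the body travels along its surface for a distance of order $\sqrt\tau$ while staying within $\tau$ of it. It is therefore detected by samples placed on the wires of a mesh of width $\sqrt\tau$. A point that approaches steeply can pass between the wires, but it is headed deep into the swept region, where a coarse test suffices.

Several ingredients have precedents. Mobility is known to improve sensor coverage \cite{liu} and the sampling of spatial fields \cite{mobile}. Sensor layouts with holes of bounded diameter are known as trap coverage \cite{trap}. Past distance queries serve as safety certificates in \cite{bialkowski}, and margins for CBF constraints checked at discrete times appear in \cite{breeden}. We also use local polynomial reproduction \cite{wendland} and the classical hidden-bump method for lower bounds \cite{novak}, from which the exponent $s/(n-1)$ is to be expected. Our main contribution is the first term of \eqref{eq:rate}, with matching constructions and obstructions.

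Section~\ref{sec:background} gives background and Section~\ref{sec:problem} states the problem. Section~\ref{sec:upper} constructs the filters, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:cases} treats two examples from \cite{source}, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical Background}
\label{sec:background}
Let $n\ge2$, and let $K\subset\R^n$ be the closure of a bounded domain with $C^2$ boundary. Let $d$ be the signed distance to $\partial K$, negative inside $K$. By standard properties of $d$ \cite[Sec.~14.6]{gt}, we may fix $\rho\in(0,1]$ such that:
\begin{itemize}
\item on the collar $\{|d|\le\rho\}$, $d$ is $C^2$ with $\|\nabla^2d\|\le1/\rho$, and the nearest-point projection $\pi$ onto $\partial K$ is well defined and continuous;
\item for each $r\in(0,\rho]$, $K$ is a union of closed balls of radius $r$;
\item every component of $\partial K$ has diameter greater than $\rho$.
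\end{itemize}

The state is a pose $x=(p,R)\in\R^n\times SO(n)$, with
\begin{equation}\label{eq:system}
\dot p=Rv,\qquad \dot R=R\Omega .
\end{equation}
The input is $u=(v,\Omega)$, where $\Omega$ is skew-symmetric. The extent set is $\E(x)=p+RK$, described by $E(x,y)=d(R^T(y-p))$. As in the case studies of \cite{source}, $y$ is a point of the workspace. Its \emph{body coordinates} $z=R^T(y-p)$ satisfy $\dot z=-(v+\Omega z)$. Hence, in the collar, the time derivative of $E$ is
\[
\dot E(x,y,u)=-\nabla d(z)\cdot(v+\Omega z).
\]

A safe function $h:\R^n\to\R$ defines $\C=\{h\ge0\}$ and $\Ob=\{h\le0\}$. A \emph{$\tau$-net} of $\partial K$ is a subset within distance $\tau$ of every point of $\partial K$. For $\tau\le1$ there is one with $O(\tau^{1-n})$ points. The QP of \cite[Thm.~3]{source} imposes
\begin{equation}\label{eq:source}
\dot E(x,y^*,u)+\gamma h(y^*)\ge(B+\gamma A)\tau
\end{equation}
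at each point $y^*$ of a $\tau/2$-net of $\partial\E(x)$. Here $A$ and $B$ serve as Lipschitz constants of $h$ and $\dot E$ in $y$. With bounded inputs and $\gamma=1/\tau$, these constraints are inactive when $h$ exceeds a fixed multiple of $\tau$ on the body.

\section{Safety Filters with Body-Fixed Samples}
\label{sec:problem}
\subsection{Environments, Routes and Filters}
Fix an integer $s\ge1$ and constants $A\ge3$ and $V\ge2$. Below, $C$ and $\eps$ denote positive constants that depend only on $K,s,A,V$ and may change between occurrences.

\begin{definition}[Admissible Safe Function]
The class $\Hc$ consists of all $h\in C^s(\R^n)$ such that $|\partial_e^sh|\le A$ for every unit vector $e$, and
\begin{equation}\label{eq:growth}
h(y)\ge\Delta(y):=\min\{1,\dist(y,\Ob)\}\quad\text{for }y\in\C.
\end{equation}
\end{definition}

For $s=1$, the derivative bound is the one in \cite{source}. Condition \eqref{eq:growth} quantifies the usual assumption that $\nabla h\ne0$ where $h=0$. Our filters do not need it for safety, only to avoid unnecessary interventions.

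A \emph{route} is a trajectory $x^*(t)$, $t\ge0$, of \eqref{eq:system} under a piecewise continuous, right-continuous nominal input $k(t)$. Its \emph{clearance} is $\inf_{t\ge0}\dist(\E(x^*(t)),\Ob)$. We always assume that the initial state $x_0$ satisfies
\begin{equation}\label{eq:start}
\dist(\E(x_0),\Ob)\ge1.
\end{equation}

\begin{definition}[Regular Route]
Let $\kappa\ge1$. A route is \emph{$\kappa$-regular} if $k$ is $C^1$ and the body coordinates of every workspace point satisfy
\[
1\le\|\dot z\|\le V,\qquad\|\ddot z\|\le\kappa
\]
whenever $d(z)\le1$.
\end{definition}

For example, translation at unit speed along a $C^2$ curve of curvature at most $\kappa$ is $\kappa$-regular.

\begin{definition}[Sampled Filter]
Let $S\subset K$ be a finite set of samples. The \emph{readings} at state $(p,R)$ are the values $h(p+Rq)$, $q\in S$. A \emph{filter} follows the route until a first intervention time $t_1\in[0,\infty]$, after which it may apply any input. It \emph{passes} the route if $t_1=\infty$.

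The filter is deterministic and depends on $h$ only through the readings taken so far. In particular, if $h_1$ gives the same readings as $h_0$ along the trajectory produced for $h_0$, then the filter behaves identically for both. It is \emph{memoryless} if $t_1$ is the first exit time of the triple (state, nominal input, readings) from a fixed set.
\end{definition}

The QP based on \eqref{eq:source}, with body-fixed samples, is memoryless: it intervenes when the nominal input violates a constraint.

\subsection{Problem Statement}
A filter is \emph{safe} if $\E(x(t))\subseteq\C$ for all $t\ge0$, for every $h\in\Hc$ and every route satisfying \eqref{eq:start}, regular or not. It has \emph{conservatism at most $c$} if, for every $h\in\Hc$, it passes every $\kappa$-regular route that satisfies \eqref{eq:start} and has clearance at least $c$.

\begin{prob}\label{prob}
Determine the infimum $c_N(\kappa)$ of the conservatism of safe filters with at most $N$ samples, and the corresponding infimum $c_N^0(\kappa)$ for memoryless filters.
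\end{prob}

The relevant sample count at resolution $\tau$ will be
\[
\Phi(\tau)=\tau^{1-n}\min\{1,\sqrt{\kappa\tau}\}.
\]
The solution of $\Phi(\tau)=N$ is
\[
\tau_N=\min\big\{(\kappa/N^2)^{1/(2n-3)},\,N^{-1/(n-1)}\big\},
\]
so \eqref{eq:rate} equals $\tau_N^s$. Since $n\ge2$,
\begin{equation}\label{eq:scale}
\Phi(\lambda\tau)\le\lambda^{-1/2}\Phi(\tau)\quad\text{for }\lambda\ge1.
\end{equation}

\section{Wireframe Based Safety Filters}
\label{sec:upper}
\subsection{Wireframe Sampling}
Given $\tau>0$, put
\[
\Lambda=\kappa+V^2/\rho,\qquad T=\sqrt{\tau/\Lambda}.
\]
In this subsection and the next, assume $\Lambda\tau\le1/400$. Then
\begin{equation}\label{eq:small}
\kappa T\le\Lambda T=\frac{\tau}{T}\le\frac1{20},\qquad T\le\frac{\rho}{20V^2}.
\end{equation}

\begin{definition}[Wireframe]
A finite set $S\subset\partial K$ is a \emph{wireframe} if there is a closed set $G\subset\partial K$ such that every point of $G$ is within $\tau$ of $S$, and every component of $\partial K\setminus G$ has diameter at most $T/2$.
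\end{definition}

\begin{lem}\label{lem:thin}
Every finite $\tau$-net $Z$ of $\partial K$ contains a wireframe with at most $4n^{3/2}\sqrt{\Lambda\tau}\,|Z|$ points.
\end{lem}
\begin{proof}
Take a cubic grid of side $\ell=T/(2\sqrt n)$, so that its cells have diameter $T/2$. Let $G$ be the intersection of $\partial K$ with the grid hyperplanes. The points of $Z$ within $\tau$ of these hyperplanes form a wireframe. Under a uniformly random shift of the grid, each point is kept with probability at most $2n\tau/\ell=4n^{3/2}\sqrt{\Lambda\tau}$. Some shift therefore gives the bound.
\end{proof}

Fix a workspace point $y$ and a $\kappa$-regular route, and write $w(t)=d(z(t))$. The function $w$ is $V$-Lipschitz while $w\le1$. While $|w|\le\rho$,
\begin{equation}\label{eq:wdd}
|\ddot w|=|\dot z^T\nabla^2d\,\dot z+\nabla d\cdot\ddot z|\le\Lambda.
\end{equation}
The next lemma says that, on a safe route, points that enter the body quickly are far from $\Ob$.

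\begin{lem}\label{lem:depth}
Suppose the route has clearance at least $c\in(0,1/2]$. If $w(t_0)=0$ and $\theta:=-\dot w(t_0)\ge0$, then
\[
\Delta(y)\ge c+\theta^2/(2\Lambda).
\]
\end{lem}
\begin{proof}
Since $\theta\le V$, we have $V\theta/\Lambda\le\rho$. Thus $|w|\le\rho$ on $[t_0,t_0+\theta/\Lambda]$, and \eqref{eq:wdd} gives $w(t_0+\theta/\Lambda)\le-\theta^2/(2\Lambda)$. At that time the body contains the ball of radius $\theta^2/(2\Lambda)$ about $y$. Hence $\dist(y,\Ob)\ge c+\theta^2/(2\Lambda)$, and the right side is at most $1$.
\end{proof}

Points that enter slowly, on the other hand, must first pass close to a sample.

\begin{lem}\label{lem:cross}
Let $S$ be a wireframe. Suppose $w(0)\ge1/2$, let $t_0$ be the first zero of $w$, and put $\theta=-\dot w(t_0)\ge0$. Then $t_0\ge T$, and there are $t\in[t_0-T,t_0]$ and $q\in S$ with
\[
\|z(t)-q\|\le2(\theta T+\tau),\qquad \dot w(t)\le-\theta+\Lambda T.
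\]
Only regularity on $[0,t_0]$ is needed.
\end{lem}
\begin{proof}
The Lipschitz bound gives $t_0\ge1/(2V)\ge T$, and $0\le w\le VT\le\rho$ on $I=[t_0-T,t_0]$. By \eqref{eq:wdd}, throughout $I$,
\[
w\le\delta:=\theta T+\tau/2,\qquad\dot w\le-\theta+\Lambda T.
\]
If $\pi(z(t))\in G$ for some $t\in I$, then $z(t)$ is within $\delta+\tau$ of $S$, as required.

Otherwise, $\pi(z(I))$ lies in one component $U$ of $\partial K\setminus G$. Since $z(t_0)\in\partial K$,
\[
\tfrac34T\le T-\tfrac12\kappa T^2\le\|z(t_0)-z(t_0-T)\|\le\tfrac12T+\delta.
\]
Thus $T/2\le2\delta$. The relatively open set $U$ has diameter less than $\rho$, so it is not a whole component of $\partial K$, and its closure meets $G$. Therefore $z(t_0)$ is within $T/2+\tau\le2\delta+\tau=2(\theta T+\tau)$ of $S$.
\end{proof}

\subsection{Ec-CBF Constraints on a Wireframe}
Along regular trajectories, constraints of the form \eqref{eq:source} are needed only on a wireframe. For fixed $\kappa$, Lemma~\ref{lem:thin} then removes all but a fraction $O(\sqrt\tau)$ of them.

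\begin{thm}\label{thm:cbf}
Let $s=1$, $h\in\Hc$, $\Lambda\tau\le1/400$, and $\gamma=1/(4AT)$. For a wireframe $S$, consider the constraints
\begin{equation}\label{eq:wire}
\dot E(x,y^*,u)+\gamma h(y^*)\ge8\gamma A\tau,\quad y^*\in p+RS.
\end{equation}
(a) If a trajectory satisfies \eqref{eq:start}, and on $[0,t']$ it is $\kappa$-regular and satisfies \eqref{eq:wire}, then $\E(x(t))\subseteq\C$ on $[0,t']$.

\noindent(b) If $c:=8A(A+1)\tau\le1/2$, then every $\kappa$-regular route with clearance at least $c$ satisfies \eqref{eq:wire} at all times.
\end{thm}
\begin{proof}
(a) Suppose the body first touches some $y\in\Ob$ at time $t_0\le t'$. Take $t$ and $q$ from Lemma~\ref{lem:cross}, and let $y^*=p(t)+R(t)q$. By \eqref{eq:small}, the segment from $q$ to $z(t)$ has length at most $\rho$, so it lies in the collar.

Since $\|v+\Omega z\|\le V$ on a ball of radius one, $\|\Omega\|\le V$. Hence $z\mapsto\nabla d(z)\cdot(v+\Omega z)$ has Lipschitz constant at most $2V/\rho<1/(4T)$ on the segment. Using $h(y)\le0$ and $\gamma A=1/(4T)$, we obtain at time $t$
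\begin{align*}
\dot E(x,y^*,u)+\gamma h(y^*)
&<\dot w(t)+\tfrac1{2T}\cdot2(\theta T+\tau)\\
&\le\Lambda T+\tau/T=8\gamma A\tau.
\end{align*}
This contradicts \eqref{eq:wire}.

(b) Fix a time and a sample position $y^*$, and let $\theta=-\dot E(x,y^*,u)$. If $\theta\le0$, then \eqref{eq:wire} follows from $h(y^*)\ge c$. Otherwise, Lemma~\ref{lem:depth} and \eqref{eq:growth} give
\begin{align*}
-\theta+\gamma h(y^*)&\ge\gamma c-\theta+\frac{\gamma\theta^2}{2\Lambda}
\ge\gamma c-\frac{\Lambda}{2\gamma}\\
&=\gamma(c-8A^2\tau)=8\gamma A\tau.\qedhere
\end{align*}
\end{proof}

\begin{rmk}
A QP with constraints \eqref{eq:wire} need not produce a regular trajectory by itself, so regularity must be enforced or monitored. One safe filter applies $u=0$ as soon as the nominal input violates either regularity or \eqref{eq:wire}. It has conservatism $O(\tau)$ and stores no readings. It is not memoryless, because it monitors how the input changes.
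\end{rmk}

\subsection{A Filter for Any Order of Smoothness}
For general $s$ we store the readings. A set $Y$ \emph{certifies} a point $y$ if there are finitely many $y_j\in Y$ and real weights $\lambda_j$ such that $\sum_j\lambda_jP(y_j)=P(y)$ for every polynomial $P$ of degree less than $s$, and
\begin{equation}\label{eq:cert}
\sum_j\lambda_jh(y_j)>\frac A{s!}\sum_j|\lambda_j|\,\|y_j-y\|^s.
\end{equation}
By Taylor's theorem at $y$, the left side differs from $h(y)$ by at most the right side. A certified point thus has $h(y)>0$.

\begin{lem}\label{lem:cert}
There are $\eta,\eps_0\in(0,1]$, depending only on $n,s,A$, with the following property. Let $y$ lie in a closed ball of radius $r$, every point of which is within $\eta r$ of a compact set $Y$. If $r^s\le\eps_0h(y)$, then $Y$ certifies $y$.
\end{lem}
\begin{proof}
Fix nodes in the unit ball on which interpolation by polynomials of degree less than $s$ is uniquely solvable. By continuity, this persists when each node moves by at most some $\eta\in(0,1]$, and the Lagrange weights satisfy $\sum_j|\lambda_j|\le C_1$ on the unit ball, for a constant $C_1$. Rescale to the given ball and move the nodes into $Y$. The right side of \eqref{eq:cert} is then at most $AC_1(3r)^s/s!$. For small $\eps_0$ this is less than $h(y)/2$, so the left side exceeds $h(y)/2$.
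\end{proof}

\begin{thm}\label{thm:upper}
For all $\kappa\ge1$ and $0<\tau\le\eps$:

\noindent(a) there is a safe filter with at most $C\Phi(\tau)$ samples, all on $\partial K$, and conservatism at most $C\tau^s$;

\noindent(b) there is a safe memoryless filter with at most $C\tau^{1-n}$ samples and conservatism at most $C\tau^s$.
\end{thm}
\begin{proof}
(a) Start with a $\tau$-net of size $O(\tau^{1-n})$. If $\Lambda\tau\le1/400$, thin it by Lemma~\ref{lem:thin}; otherwise keep it whole. Since $\kappa\le\Lambda\le C\kappa$, the resulting set $S$ has at most $C\Phi(\tau)$ points. Let
\[
Y_t=\{p(t')+R(t')q:\ 0\le t'\le t,\ q\in S\}.
\]
Follow the route as long as every point of the body is either at distance less than $1$ from $\E(x_0)$ or certified by $Y_t$. Stop permanently at the infimum $t_1$ of the times at which this fails. Before $t_1$ we have $h>0$ on the body, and by continuity $h\ge0$ on it at $t_1$. The filter is therefore safe on every route.

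Now take a $\kappa$-regular route with clearance at least $c\in(0,1/2]$. Let $y\in\E(x^*(t))$ satisfy $\dist(y,\E(x_0))\ge1$. Put
\[
\eps_1=\min\{\eps_0^{1/s},\rho/4\},\qquad r=\eps_1\Delta(y)^{1/s},
\]
so that $r^s\le\eps_0h(y)$. Choose a closed ball of radius $r$ that contains $y$ and lies in $\E(x^*(t))$.

Every point $y'$ of this ball starts at distance at least $1-2r\ge1/2$ from the body and is first touched by time $t$. Since $\Delta(y)\le1$, it also satisfies
\[
\Delta(y')\le\Delta(y)+2r\le3r/\eps_1.
\]
If $S$ is a wireframe, Lemma~\ref{lem:depth} shows that the entry speed $\theta$ of $y'$ obeys $\theta T\le\sqrt{2\tau\Delta(y')}$. Lemma~\ref{lem:cross} then gives
\begin{equation}\label{eq:dense}
\dist(y',Y_t)\le2\tau+2\sqrt{6\tau r/\eps_1}.
\end{equation}
If $S$ is the whole net, then $\dist(y',Y_t)\le\tau$, so \eqref{eq:dense} holds as well.

The right side of \eqref{eq:dense} is at most $\eta r$ once $r\ge C\tau$. As $r\ge\eps_1c^{1/s}$, this holds when $c$ is a sufficiently large constant multiple of $\tau^s$. Such a $c$ is at most $1/2$ for $\tau\le\eps$. Lemma~\ref{lem:cert} now certifies $y$, so the filter passes the route.

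(b) Let $S$ be a maximal $\eta\tau$-separated subset of the shell $\{-2\tau\le d\le0\}$. Comparing volumes gives $|S|\le C\tau^{1-n}$. Follow the route while the current sample positions certify all of $\partial\E(x)$, and stop otherwise. This filter is memoryless. It is safe because a point of $\Ob$ can enter the body only through its boundary. Each boundary point lies in a ball of radius $\tau$ inside the body, and this ball lies in the shell. By Lemma~\ref{lem:cert}, the filter passes every route with clearance at least $\tau^s/\eps_0$.
\end{proof}

The filter in (a) depends only on the path of the body. It therefore also passes any slowed-down version of a route that it passes.

\section{Lower Bounds}
\label{sec:lower}
Each lower bound hides a small protrusion of a wall where no sample goes. We first locate a part of the body that can touch a flat wall.

\begin{lem}\label{lem:cap}
In suitable orthonormal coordinates, there are a cube $Q\subset\R^{n-1}$, a number $\beta>0$, and a $C^2$ function $\varphi$ on $Q$ with $\|\nabla\varphi\|\le1$ and $\nabla^2\varphi\preceq-\beta I$, such that the following holds. For every $\xi\in Q$, the point $a(\xi)=(\xi,\varphi(\xi))$ lies in $\partial K$, and its outer unit normal $\nu(\xi)$ satisfies
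\begin{equation}\label{eq:support}
\nu(\xi)\cdot(z-a(\xi))\le0\quad\text{for all }z\in K.
\end{equation}
\end{lem}
\begin{proof}
Take a ball that contains $K$ and touches it. Place the origin at a point of contact, with the last axis along the outer normal. In a small open cylinder $U$ about the origin, $K$ is the region below the graph of a function $\varphi$. We have $\nabla\varphi(0)=0$, and comparison with the ball gives $\nabla^2\varphi(0)\prec0$. Shrinking $U$ gives the derivative bounds, and concavity gives \eqref{eq:support} on $K\cap U$. The compact set $K\setminus U$ lies strictly below the tangent hyperplane at the origin. So \eqref{eq:support} holds there too when $Q$ is small.
\end{proof}

Let $e(\xi)$ be the unit tangent vector in the direction of $\partial a/\partial\xi_1$. Fix a smooth function $\psi:\R^n\to[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$.

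\subsection{Arbitrary Filters}
For a unit vector $\nu$ and $r\in(0,1]$, set $c=\eps_2r^s$ and
\begin{equation}\label{eq:pair}
h_0(y)=2(c-\nu\cdot y),\quad h_1(y)=h_0(y)-3c\,\psi(y/r).
\end{equation}
Choose $\eps_2\in(0,1]$, depending only on $n$ and $s$, so that the subtracted term has directional derivatives of orders $1$ and $s$ bounded by $1$. Both functions then satisfy the derivative bound, because $A\ge3$. Both decrease at rate at least $1$ in the direction $\nu$, which gives \eqref{eq:growth}. Thus $h_0,h_1\in\Hc$. They agree outside the ball of radius $r$ about the origin, and $h_1(0)<0$.

Take $a,e,\nu$ at some $\xi\in Q$. We describe a translating route by the body coordinates $z(t)=-p(t)$ of the workspace origin, with $R=I$. Suppose
\begin{equation}\label{eq:route}
z(t)=a+\zeta(t)e+H(t)\nu.
\end{equation}
By \eqref{eq:support}, the body lies in $\{\nu\cdot y\le-H(t)\}$. Its clearance for $h_0$ is therefore at least $c+\inf H$. If $H(0)\ge2$, then \eqref{eq:start} holds for both functions. If $z(t)=a$ at some time, then the route is unsafe for $h_1$.

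\begin{thm}\label{thm:lower}
For all $N\ge1$ and $\kappa\ge1$, we have $c_N(\kappa)\ge\eps\tau_N^s$.
\end{thm}
\begin{proof}
Let
\[
g_\kappa(t)=\sqrt{t^2+\kappa^{-2}}-\kappa^{-1},
\]
and use \eqref{eq:route} with $\zeta(t)=t-3$ and $H(t)=g_\kappa(t-3)$. Since $|g_\kappa'|\le1$ and $|g_\kappa''|\le\kappa$, the route is $\kappa$-regular. It has $H\ge0$, $H(0)\ge2$ and $z(3)=a$.

Suppose a sample $q$ satisfies $\|q-z(t)\|\le r$ for some $t$. By \eqref{eq:support}, $H(t)\le r$, and hence
\[
|t-3|\le b:=r+\sqrt{2r/\kappa}.
\]
Only the first and last coordinates of $e$ can be nonzero. It follows that
\[
|q_1-\xi_1|\le b+2r,\qquad|q_j-\xi_j|\le2r\quad(2\le j\le n-1).
\]
The parameters $\xi$ for which this happens have measure at most
\[
2(b+2r)(4r)^{n-2}\le C/\Phi(r).
\]
By \eqref{eq:scale}, taking $r$ to be a small constant multiple of $\tau_N$ makes $CN/\Phi(r)$ smaller than the measure of $Q$. For some $\xi$, every sample then stays farther than $r$ from the workspace origin along the entire route.

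A filter with conservatism at most $c=\eps_2r^s$ passes this route for $h_0$. It receives the same readings for $h_1$, so it passes the route for $h_1$ too. It is therefore not safe.
\end{proof}

\begin{rmk}[Steerable Samples]\label{rmk:steer}
Suppose $K$ has a flat face, that is, a relatively open part of $\partial K$ lying in a supporting hyperplane. Then Theorem~\ref{thm:lower} holds even if the filter may move its samples adaptively within $K$ at speed at most $W$, with $\eps$ depending also on $W$.

To see this, take $a$ in the face, take $e$ tangent to it, and run the filter on the route above for $h_0$. At time $3$ the face occupies a set of fixed positive area in $\{\nu\cdot y=0\}$. A sample is within $r$ of this hyperplane only while $|t-3|\le b$. During that time it travels at most $2b(W+2)$, so it comes within $r$ of an area at most $C(1+W)br^{n-2}$. The same count leaves a point of the face uncovered. Center the bump in \eqref{eq:pair} at that point.
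\end{rmk}

\subsection{Memoryless Filters}
\begin{thm}\label{thm:memoryless}
For all $N\ge1$ and $\kappa\ge1$, we have $c_N^0(\kappa)\ge\eps N^{-s/(n-1)}$.
\end{thm}
\begin{proof}
Let $r$ be a small constant multiple of $N^{-1/(n-1)}$, so that $N(4r)^{n-1}$ is less than the measure of $Q$. Then some $a=a(\xi)$ is farther than $2r$ from every sample. Use the pair \eqref{eq:pair}, and suppose a memoryless filter has conservatism at most $c/2$.

Choose $\sigma_0\in(0,1]$ with $g_1(\sigma_0)\le c/2$, and put $\mu=g_1'(\sigma_0)>0$. Consider the zigzag route \eqref{eq:route} with $H(t)=|2-\mu t|$, where $\zeta$ is a triangle wave with slopes $\pm1$, $|\zeta|\le r$ and $\zeta(2/\mu)=0$. This route is unsafe for $h_1$. By \eqref{eq:support}, every sample $q$ satisfies
\[
\|z(t)-q\|\ge\|a+H(t)\nu-q\|-r\ge\|a-q\|-r>r.
\]
Thus $h_0$ and $h_1$ give the same readings along it.

Fix $t$. The right derivative of $z$ is $\iota e+g_1'(\sigma_1)\nu$, for some $\iota=\pm1$ and $\sigma_1=\pm\sigma_0$. The curve
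\[
\tilde z(\sigma)=z(t)+\iota(\sigma-\sigma_1)e+\big(g_1(\sigma)-g_1(\sigma_1)\big)\nu,
\]
started at $\sigma=-4$, defines a $1$-regular route. For $h_0$ it satisfies \eqref{eq:start} and has clearance at least $c/2$, so the filter passes it. At $\sigma=\sigma_1$ it has the same state, input and readings as the zigzag at time $t$.

The filter therefore accepts every triple that occurs along the zigzag. It passes the zigzag for $h_1$, and so it is not safe.
\end{proof}

These results solve Problem~\ref{prob} up to constant factors.

\begin{cor}\label{cor:main}
For all $N\ge C$ and $\kappa\ge1$,
\begin{gather*}
\eps\tau_N^s\le c_N(\kappa)\le C\tau_N^s,\\
\eps N^{-s/(n-1)}\le c_N^0(\kappa)\le CN^{-s/(n-1)}.
\end{gather*}
\end{cor}
\begin{proof}
The lower bounds are Theorems~\ref{thm:lower} and~\ref{thm:memoryless}. For the upper bounds, apply Theorem~\ref{thm:upper} with $\tau$ a large constant multiple of $\tau_N$, using \eqref{eq:scale}, or of $N^{-1/(n-1)}$. Since $\tau_N\le N^{-1/(n-1)}$, this $\tau$ is small enough for all $N\ge C$, uniformly in $\kappa$.
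\end{proof}

\subsection{Controllers That Explore}
Theorem~\ref{thm:lower} shows that a filter must intervene. A controller could still hope to slow down, probe the wall and then continue. For a translating body, this does not improve the exponent, and neither does placing samples outside the body.

\begin{thm}\label{thm:tunnel}
There is $A_0$, depending only on $K$ and $s$, such that the following holds for $A\ge A_0$. Let $S$ be any set of $N\ge1$ body-fixed samples, not necessarily in $K$. Then there are $h_0\in\Hc$, a unit vector $e$ and $t_*>0$ such that:

\noindent(a) the route $p(t)=te$, $R=I$, satisfies \eqref{eq:start} and has clearance at least $\eps N^{-s/(n-3/2)}$;

\noindent(b) every safe filter that uses $S$ and only translates the body has $e\cdot p(t)<t_*$ for all $t$, when run on this route for $h_0$.
\end{thm}
\begin{proof}
\emph{Step 1: a tangent line far from the samples.} Suppose $q$ is within $2r$ of the line $a(\xi)+\R e(\xi)$. Then $|q_j-\xi_j|\le2r$ for $2\le j\le n-1$, and $|J(\xi)-q_n|\le4r$, where
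\[
J(\xi)=\varphi(\xi)+(q_1-\xi_1)\partial_1\varphi(\xi).
\]
We have $\partial_1J=(q_1-\xi_1)\partial_1^2\varphi$. On each side of $\xi_1=q_1$, the function $J$ is thus monotone in $\xi_1$ and changes by at least $\beta\lambda^2/2$ over an interval of length $\lambda$. So $q$ excludes a set of parameters of measure at most $8\sqrt{r/\beta}\,(4r)^{n-2}$.

Take $r\le1$ to be a small constant multiple of $N^{-1/(n-3/2)}$. Then some line $a+\R e$ is farther than $2r$ from all of $S$. Let $\nu$ be the normal at $a$, and let $c$ be a small constant multiple of $r^s$, fixed below.

\emph{Step 2: the tunnel.} Extend $\nu$ to an orthonormal basis of $e^\perp$, and let $F$ consist of these vectors and their negatives. Write $\sigma(f)=\max_{z\in K}f\cdot z$ and $D=\max_{z\in K}\|z\|$.

Choose $0<\delta\le\min\{\rho,1/(8n)\}$ so that no point of $K$ is within $\delta$ of two supporting hyperplanes with orthogonal or opposite outer normals. This is possible by compactness, since each boundary point has only one outer normal. The number $\delta$ depends only on $K$.

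Fix a smooth, convex, nonincreasing function $\chi$ that is affine on $(-\infty,0]$, equals $2$ at $0$, and vanishes on $[\delta,\infty)$. Let $L=|\chi'(0)|$. Fix a smooth $m:\R\to[0,2]$ equal to $2$ on $(-\infty,D+1]$ and to $0$ on $[D+2,\infty)$. Put $t_*=3D+3+\max_{q\in S}\|q\|$ and $y_*=a+t_*e$, and define
\begin{align*}
\ell_f(y)&=\sigma(f)+c+m(e\cdot y)-f\cdot y,\\
h_0(y)&=2-\sum_{f\in F}\chi(\ell_f(y)),\\
h_1(y)&=h_0(y)-3Lc\,\psi\big((y-y_*)/r\big).
\end{align*}
Choose $c/r^s$ so small that $\sqrt n\,c\le r/2$, that $3Lc\le1/2$, and that the last term has directional derivatives of orders $1$ and $s$ bounded by $1$. The derivatives of order $s$ of both functions are then bounded by some $A_0(K,s)$. Note that $h_0(y)\ge0$ forces $\ell_f(y)\ge0$ for all $f$.

To verify \eqref{eq:growth}, suppose $0\le h_i(y)<1$, where $i\in\{0,1\}$. Then $0\le h_0(y)<3/2$, so some $f$ has $\chi(\ell_f(y))\ge1/(4n)$ and $0\le\ell_f(y)<\delta$. Convexity gives $\chi'\le-1/(4n\delta)\le-2$ on $(-\infty,\ell_f(y)]$. Along the ray from $y$ in direction $f$, only $\ell_f$ and $\ell_{-f}$ change. The latter stays above $\delta$, since $\ell_f+\ell_{-f}\ge2\rho$. Thus $h_i$ decreases along the ray at rate at least $1$. This proves \eqref{eq:growth}, so $h_0,h_1\in\Hc$.

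Both functions equal $2$ within distance $1$ of $K$, which gives \eqref{eq:start}. If $z\in K$ and $\|y-z-te\|<c$, then $\ell_f(y)>\sigma(f)-f\cdot z$. All $\ell_f(y)$ are therefore positive, and at most one is below $\delta$. Hence $h_0(y)>0$, which proves (a).

\emph{Step 3: the bump cannot be inspected.} Run a safe translating filter for $h_0$. If $e\cdot p\ge2D+2$, the body lies where $m=0$. Safety then forces $f\cdot p\le c$ for all $f\in F$, so
\begin{equation}\label{eq:confined}
\|p-(e\cdot p)e\|\le\sqrt n\,c\le r/2.
\end{equation}
If some sample satisfied $\|p+q-y_*\|\le r$, the choice of $t_*$ would give $e\cdot p\ge2D+2$. By \eqref{eq:confined}, $q$ would be within $3r/2$ of $a+\R e$, contrary to Step~1. The filter thus produces the same trajectory for $h_1$.

If $e\cdot p=t_*$ at some time, then the body point $p+a$ is within $r/2$ of $y_*$. Moreover, $\ell_\nu(p+a)=c-\nu\cdot p\in[0,2c]$, so $h_0(p+a)\le2Lc$. Then $h_1(p+a)\le-Lc<0$, contradicting safety. Continuity of $p$ gives (b).
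\end{proof}

In all three lower bounds, $h_0$ and $h_1$ agree near every sampled point. The bounds therefore persist if the filter also reads all derivatives of $h$ at its samples.

\section{Case Studies}
\label{sec:cases}
We illustrate the results analytically on two bodies considered in \cite{source}. The constants in the theorems have not been optimized.

\subsection{Case Study 1: A Translating Disc}
Place $N\ge3$ equally spaced samples on the unit circle. A boundary point can be at distance $2\sin(\pi/(2N))$ from the samples. This is the gap exploited in Theorem~\ref{thm:memoryless}. Every tangent line, however, passes within $1-\cos(\pi/N)$ of a sample. This is the gap exploited in Theorem~\ref{thm:tunnel}. For $N=200$, the two distances are about $1.6\cdot10^{-2}$ and $1.2\cdot10^{-4}$.

\subsection{Case Study 2: A Unicycle with Elliptical Extent}
Let $K$ be an ellipse of perimeter $P$ that lies within distance $D$ of the reference point. Consider forward speed $3/2$ and a $C^1$ turning rate with $|\omega|\le1/(2D+2)$ and $|\dot\omega|\le\alpha$. Where $d(z)\le1$, we have $1\le\|\dot z\|\le2$ and $\|\ddot z\|\le\alpha(D+1)+1$. These routes are thus $\kappa$-regular with $\kappa=\alpha(D+1)+1$.

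In the plane, $N$ samples equally spaced in arc length already form a wireframe, with $G=S$, $T=2P/N$ and $\tau=4\Lambda P^2/N^2$. For large $N$, Theorem~\ref{thm:cbf} applies with gain $\gamma=N/(8AP)$ and gives conservatism $O(N^{-2})$. Here the improvement over order $N^{-1}$ needs no change in the placement of the samples.

\section{Concluding Remarks}
\label{sec:conclusion}
For body-fixed samples, the trade-off of the sampled Ec-CBF controller is order-optimal among memoryless filters that know only a gradient bound. On routes with a fixed regularity bound, history lowers the effective dimension of the boundary from $n-1$ to exactly $n-3/2$, at every integer order of smoothness. By \eqref{eq:rate}, this advantage disappears once $\kappa$ reaches order $N^{1/(n-1)}$.

The upper bounds assume a static environment, exact readings, and the ability to stop by setting $u=0$. Theorem~\ref{thm:tunnel} does not cover controllers that explore by rotating, and Remark~\ref{rmk:steer} covers moving samples only for bodies with a flat face. We leave the optimal rates in those two settings open.

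\end{document}
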